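\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\wqed}{\hfill\ensuremath{\blacksquare}\medskip}
\newcommand{\wqes}{\hfill\ensuremath{\blacktriangle}}

\title{A superlinear lower bound for the exact sign of sums of products in
high precision floating point arithmetic with short constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many geometric predicates are signs of sums of products of floating point
numbers. For a sum with $N$ factors in all, and at most $k$ in each product,
Mascarenhas gave a filter of cost $O(N)$ and an exact algorithm of cost
exponential in $k$. We prove that the exact algorithm cannot be brought down
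to the cost of the filter: for large $k$ and $N \geq 2k$, and for all
precisions that are large enough in terms of $N$, one needs $\Omega(N \log k)$
operations. The bound applies to deterministic algorithms with
$+,-,\times,/$, fused multiply add, comparisons, all rounding modes and free
access to exponents, whose constants have few significant bits compared to
the precision. Square roots and bitwise operations are not covered. When the
total number of operations is bounded independently of the precision, the
bound holds for the nonscalar multiplications and divisions alone, and for
this count it is tight. The threshold on the precision is not explicit.
\end{abstract}

\section{Introduction}

In geometric terms, our question is how much more it costs to evaluate a
predicate on a nearly degenerate configuration than on an ordinary one. For an
ordinary configuration a single pass of floating point arithmetic, with an
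error bound, settles the matter. Near a degeneracy one needs more digits than
a floating point number holds.

In algebraic terms, we want the sign of
\[
S = \sum_{i=1}^n \prod_{j=1}^{n_i} a_{ij},
\qquad \text{and we write} \qquad
\overline{S} := \sum_{i=1}^n \prod_{j=1}^{n_i} |a_{ij}|, \quad
N := \sum_{i=1}^n n_i, \quad k := \max_i n_i.
\]
Mascarenhas \cite{WM} gives two algorithms for this problem. The quick one
takes $O(N)$ operations and is sometimes inconclusive. The robust one splits
the $i$th product in $2^{n_i-1}$ pieces. This exponential growth can be avoided
with classical multiple precision techniques
\cite{Dekker,Knuth,Priest,Shewchuk}, and the real question is whether an exact
algorithm can be as cheap as the quick one. Under the assumptions below it
cannot: the right number of nonscalar multiplications is $\Theta(N \log k)$.

The lower bounds that we know do not address this question. The closest one is
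by Goodrich and Eldawy \cite{GE}, who derive an $\Omega(n \log n)$ bound for
summation by encoding set equality in the exponents and invoking Ben-Or's
theorem \cite{BenOr}. That bound concerns trees with exact arithmetic, needs
many distinct exponents and disappears when computing with exponents is free.
Strassen \cite{Strassen} and Baur and Strassen \cite{BS} proved $k \log k$
bounds for the coefficients of a product of $k$ polynomials, again in exact
arithmetic. There are also lower bounds for programs with the floor function on
unbounded integers \cite{DM,JMW,MST}. However, with exact arithmetic on
unbounded numbers $S$ itself takes fewer than $N$ operations, so a superlinear
bound must come from the finite length of the significands. For Boolean
circuits, an $\Omega(n \log n)$ bound for multiplication follows from a
conjecture on network coding \cite{AFKL}. Our bound depends on no conjecture.
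We do not know of an earlier superlinear bound for this problem which allows
rounded operations and free access to exponents.

Our assumptions are as follows. The set $\F$ is a binary floating point format
with precision $p$, whose normal range contains $[2^{-p},2^p]$. The exponent
range is either unbounded or handled as in the IEEE 754 standard. Given an
integer $\lambda \geq 1$, the {\it head} of a number consists of its sign, its
exponent and its first $\lambda$ bits. An {\it algorithm with window $\lambda$}
does one of three things in each step:
\begin{itemize}
\item It loads a constant of $\F$ with at most $\lambda$ significant bits and
any exponent.
\item It applies $+$, $-$, $\times$, $/$, $\mathrm{fma}$, scaling by a power of
two or rounding to an integer to numbers that it has, in any IEEE rounding mode.
\item It compares two numbers that it has.
\end{itemize}
The algorithm sees the outcome of each comparison and the head of each input
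and result. Its next step and its answer are arbitrary functions of what it has
seen, and they may depend on $\F$. Thus sorting by exponents, addressing,
tables and all computations on heads are free. A step is {\it long} if it is a
multiplication or an $\mathrm{fma}$ in which neither factor is a loaded
constant, or a division by something other than a loaded constant. Both
algorithms in \cite{WM} fit in this model, with $\lambda$ independent of $p$.

In Section \ref{sec_hard} we state the lower bound and describe the
construction of the hard inputs. In Section \ref{sec_cheap} we show that
standard techniques attain it. The proofs are in Section \ref{sec_proofs}.

Regarding the scope of the results, they are about algorithms meant to work in
every precision, like the generic ones in \cite{WM}. We give no bound on how
large $p$ must be, and we claim nothing about \texttt{double} in particular.
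Square roots, bitwise operations on whole significands and constants of full
length, such as large primes or rounded roots of unity, are outside the model.
The matching upper bound counts long steps only, and we do not determine the
optimal total number of steps.

\section{Hard signs}
\label{sec_hard}

This section shows that the cost of the sign grows with the amount of
cancellation. We measure cancellation in words of $p$ bits, by the condition
\begin{equation}
\label{promise}
|S| \geq 2^{-wp}\, \overline{S}.
\end{equation}
The hard sums consist of $n$ products of $k$ factors and $w$ shorter products:
\begin{equation}
\label{hard}
S = \sum_{i=1}^n \prod_{j=1}^k a_{ij} - \sum_{l=1}^w c_l\, b^l,
\qquad a_{ij} \in \F \cap [1,2], \quad b, c_l \in \F.
\end{equation}

\begin{theo}
\label{thm_lower}
There is an absolute constant $c > 0$ with the following property. For all
integers $n \geq 1$, $k \geq 2^{14}$, $4 \leq w \leq \sqrt{k}$ and $T$ there is
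a number $B$ such that, if $p \geq B \lambda$, then every algorithm with window
$\lambda$ which finds in at most $T$ steps the sign of all sums \eqref{hard}
that satisfy \eqref{promise} takes at least
\[
c \, n k \log_2 w
\]
long steps on one of these sums. \wqes
\end{theo}

The sum \eqref{hard} has at most $(n+1)k$ factors. Taking
$w = \lfloor \sqrt{k} \rfloor$ and $T = \lfloor c\, nk \log_2 w \rfloor$ we
conclude that exact signs need $\Omega(N \log k)$ steps whenever $p/\lambda$ is
large in terms of $N$. Note that $B$ has to depend on $T$, because $O(Np)$
subtractions reveal all bits of the input without any long step.

The idea of the proof is to write the inputs as polynomials in a large power of
two, with short coefficients, so that rounding becomes truncation. Special
inputs of this kind are a familiar way to tame the floor function
\cite{DM,JMW,MST}, and polynomial integer parts go back to \cite{Shep}. There
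are two new difficulties. The algorithm may find out where the coefficients are
and pack them more tightly, so we choose their positions as it runs. Also, a
sum with much cancellation hands the leading coefficients of the products to
the algorithm, through the $c_l$, and asks for a single bit in return. We show
that a correct algorithm must nevertheless leak the next coefficient, and that
this coefficient is expensive even when the previous ones are free.

We start by removing the exponents. An {\it integer algorithm} is defined as
above, except that it works with integers of absolute value less than
$2^{10p}$, and its operations are exact sums, exact products and
$\lfloor f/g \rfloor$ for $g > 0$.

\begin{lemma}
\label{lem_int}
Let $p \geq 2$. On inputs $f_i 2^{e_i}$, with fixed $e_i$ and integers
$|f_i| \leq 2^p$, an algorithm with at most $T$ steps, at most $M$ of them
long, can be simulated by an integer algorithm with inputs $f_i$, the same
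window, $O(T)$ steps and $O(M)$ long steps. \wqes
\end{lemma}

To avoid a hierarchy of small constants, we take a sequence of algorithms with
$\lambda/p \to 0$ and pass to an ultraproduct over $\mathbb{N}$. Then $p$ and
$\lambda$ are hyperintegers and $\lambda/p$ is infinitesimal, while $n,k,w$ and
$T$ remain ordinary integers. The {\it degree} of a hyperreal $x$ is the
standard part of $2 \log_2 |x| / p$, with $\deg 0 = -\infty$. The quotients of
hyperintegers of degree at most $0$ form a field $\K$, which is our supply of
short coefficients.

We fix an additive map $e$ from $\R$ to the hyperintegers such that
$X^\gamma := 2^{e(\gamma)}$ has degree $\gamma$. To get one, take an infinite
$\nu$ with $\nu!/p$ infinitesimal, let $e(\gamma)$ be a multiple of $\nu!$
nearest to $\gamma p/2$ for $\gamma$ in a basis of $\R$ over $\Q$, and extend
linearly. For a commutative $\K$-algebra $R$, let $R[X^\R]$ be the ring of
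finite formal sums $\sum r_\gamma X^\gamma$. Since nonzero elements of $\K$
have degree $0$, the ring $\K[X^\R]$ embeds in the hyperreals, and the sign and
the degree of an element are those of its leading monomial.

In $R[X^\R]$, the truncation $P_\theta$ deletes the monomials with exponent
greater than $\theta$. If $g$ has degree $v$ and its leading coefficient is a
unit, then long division yields a unique $Q(f,g)$ which has only positive
exponents and satisfies
\begin{equation}
\label{quot}
\deg\,(f - Q(f,g)\, g) \leq v.
\end{equation}
For $f,g \in \K[X^\R]$, a {\it rough quotient} of $f$ by $g$ is any
hyperinteger $q$ with $\deg (f/g - q) \leq 0$. It has the form
\begin{equation}
\label{carry}
q = Q(f,g) + z \qquad \text{with} \qquad z \in \K,
\end{equation}
because $z$ has degree at most $0$ and becomes a hyperinteger when multiplied
by the denominators of the coefficients of $Q(f,g)$. We call $z$ the
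{\it carry}.

We can now describe the families of inputs with which we follow the algorithm.
\begin{itemize}
\item A {\it seed} is a tuple $u = (u_0,\dots,u_{nk})$ in $R[X^\R]$ with
exponents in $(0,1]$. We write $Y$ for $u_0$ and $A_{ij}$ for the other entries.

\item A {\it scheme} is a finite list of steps. A step is an $A_{ij}$, a
constant (a monomial of $\K[X^\R]$ which is a hyperinteger), the sum, the
product or a rough quotient of two earlier steps, or an earlier step plus $Y$.

\item A {\it run} consists of a seed of hyperintegers in $\K[X^\R]$, with
$\deg Y < 1$, and of values for the steps which obey the scheme. By
\eqref{carry} these values are in $\K[X^\R]$, and the run has a vector $z$ of
carries.

\item A {\it cell} is a scheme together with a prescribed sign and degree $v_f$
for each step $f$, divisors being positive. Its {\it members} are the runs with
these signs and degrees.
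\end{itemize}

Given carries $z$, we can {\it evaluate} the scheme of a cell at any seed over
any $R$, replacing each rough quotient of $f$ by $g$ with $Q(f, P_{v_g} g)$
plus its carry. This is defined when the coefficient of $X^{v_g}$ in each
divisor $g$ is a unit, and it commutes with homomorphisms of $\K$-algebras.
A {\it generic seed} has independent indeterminates as coefficients, on a
finite set of exponents. If the evaluation is defined at a seed $u$ over $\K$,
then it is defined at each generic seed whose exponents include those of $u$,
and the coefficients that it produces are rational functions regular at $u$.
Let $\theta_f(z)$ be the supremum of the degrees of $f$ at the generic seeds
where the evaluation is defined. A cell is {\it stable} if it has members and
\[
\theta_f(z) \leq v_f
\qquad \text{for every step $f$ and the carries $z$ of every member.}
\]
Notice that a generic seed may have $\deg Y = 1$ and a member may not.

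The members of a stable cell tolerate new digits in almost any position. In the
next two lemmas, an appended rough quotient must have a divisor which is
positive in the cell.

\begin{lemma}
\label{lem_move}
Consider a member of a stable cell, with seed $u$, numbers
$\xi_1,\dots,\xi_d \in (0,1]$ and indices $i_1,\dots,i_d$. For all but
countably many small $\varepsilon > 0$ there is a positive hyperinteger
$\Delta \in \K$ such that, for all $x \in \Delta \Z^d$, adding each
$x_j X^{\xi_j - \varepsilon}$ to $u_{i_j}$ and keeping the carries yields a
member whose steps have the same leading monomials. If the given member is
extended by one more step, then we obtain runs of the longer scheme too. All
coefficients are polynomials in $x$. \wqes
\end{lemma}

The main lemma says that a stable cell can follow one more step, unless this
step gives away a coefficient of $Y$. Let $\phi$ be an additive real function,
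with $\phi(1) = 1$, on a subgroup of $\R$ which contains the exponents of the
constants and the finite prescribed degrees. The {\it $\phi$-image} of the
scheme is obtained by applying $\phi$ to these numbers. We say that an appended
step $f$ {\it leaks} if there are such a $\phi$, carries, and integers
$m > t > 0$ and $\mu > 0$ as follows. Evaluate the $\phi$-image at the generic
seed with exponents $1/m,\dots,m/m$, let $y_j$ be the coefficient of
$X^{1-j/m}$ in $Y$, and let $W$ be the subspace $y_0 = \dots = y_{t-1} = 0$.
Then:
\begin{itemize}
\item[(i)] The evaluation is defined, also at the generic point of $W$. Its
values are polynomials in $X^{1/m}$, and each earlier step $g$ has degree at
most $v_g + 1$.
\item[(ii)] Two coefficients $F$ and $F'$ of $f$ satisfy, as rational functions
on $W$,
\begin{equation}
\label{newton}
y_t \, \frac{\partial F'}{\partial y_0} = \mu F \neq 0.
\end{equation}
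\end{itemize}
In words, $f$ behaves like a multiple of $Y^\mu$, and one Newton step for a
root of multiplicity $\mu$ recovers the leading coefficient of $Y$ exactly. The
cost of this step does not depend on $\mu$, which is important because we have
no useful bound on $\mu$.

\begin{lemma}
\label{lem_ext}
Append a step $f$ to the scheme of a stable cell. Then some choice of a sign
and a degree for $f$ gives a stable cell, or else $f$ depends on $Y$ and leaks.
\wqes
\end{lemma}

The last lemma is about straight line programs over a field. As usual, linear
operations and constants are free, and we count only the nonscalar
multiplications and divisions.

\begin{lemma}
\label{lem_next}
Let $\K$ be a field of characteristic zero, and for $i \leq n$ and $j \leq k$
let $\alpha_{ij}(s) = \kappa_{ij} + \sum_{l=1}^d x_{ijl} s^l$, with
$0 \neq \kappa_{ij} \in \K$ and indeterminates $x_{ijl}$. Write
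$\sum_i \prod_j \alpha_{ij}(s) = \sum_l \pi_l s^l$. If $r \geq 2d$ and a program
computes $\pi_r$ from the $x_{ijl}$ and $\pi_1,\dots,\pi_{r-1}$ with $L$
nonscalar operations, then
\begin{equation}
\label{next}
3L \geq n (kd - 2r) \log_2 (r/d - 1) - n r \log_2 k.
\end{equation}
\wqes
\end{lemma}

\section{Cheap signs}
\label{sec_cheap}

This section shows that Theorem \ref{thm_lower} cannot be improved by more than
a constant factor. The algorithm multiplies the factors along a balanced tree,
by Toom's method of evaluation and interpolation \cite{Knuth}. We claim no
novelty for it.

\begin{theo}
\label{thm_upper}
Given $n_1,\dots,n_n$ and $w \geq 1$, there are $T$ and $\lambda$ such that,
for all large $p$, an algorithm with window $\lambda$ finds the sign of every
sum which satisfies \eqref{promise} in at most $T$ steps, of which
\[
O\Big( \sum_{i=1}^n n_i \log \big( 2 \min\{n_i,w\} \big) \Big)
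\]
are long. If $w \geq k$ then it is correct for all finite inputs. \wqes
\end{theo}

Therefore, consider $k \geq 2^{14}$, $N \geq 2k$ and algorithms whose window
and number of steps are bounded independently of $p$. For large $p$, the worst
sums with at most $N$ factors, and at most $k$ per product, need
$\Theta(N \log k)$ long steps. When at most $w \geq 4$ words cancel they need
$\Theta(N \log \min\{k,w\})$.

\section{Proofs}
\label{sec_proofs}

We rely on the following standard facts.
\begin{itemize}
\item[(F1)] The ultraproduct inherits the first order properties of its
factors, and a decreasing sequence of nonempty internal sets has a common point
\cite{Goldblatt}.
\item[(F2)] Over an infinite field, the product and the Euclidean quotient of
polynomials of degree $O(m)$ take $O(m)$ nonscalar operations, dividing only by
the leading coefficient of the divisor \cite[Ch.~2]{BCS}.
\item[(F3)] A rational function computed with $L$ nonscalar operations can be
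computed together with its gradient with $3L$ of them, using the same divisors
\cite{BS}.
\item[(F4)] Define the degree of an affine variety as the sum of the degrees of
its components. Then the degree of an intersection is at most the product of
the degrees, and taking the closure of a projection does not increase the
degree \cite[Ch.~8]{BCS}.
\item[(F5)] If a linear combination of indicator functions of nonempty closed
polyhedra vanishes, then its coefficients add up to zero
\cite[\S I.7]{Barvinok}. This extends to coefficients in $\K$ by applying
$\Q$-linear functionals.
\end{itemize}

We also need two auxiliary lemmas on expressions built with truncations, in
variables $h_0,\dots,h_{nk}$ which range over $R[X^\R]$. We state them first
and then prove all results in their numerical order. A {\it term} is a formal
expression
\[
X^\gamma \, P_{\theta_1} \big( \omega_1 P_{\theta_2} ( \omega_2 \cdots
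P_{\theta_s} (\omega_s)) \big),
\]
where $s \geq 0$ and the $\omega_i$ are nonconstant monomials in the $h$'s. Its
{\it parameters} are $\gamma$ and the $\theta_i$, its {\it order} is its total
degree in the $h$'s, and its {\it level} is $\gamma + \theta_1$, or $\gamma$ if
$s = 0$. The degree of the value of a term is at most its level. A
{\it combination} is a finite formal $\K$-linear combination of terms.

Let $I = \{1,\dots,d\}$ and $\xi(J) = \sum_{j \in J} \xi_j$. Under the
substitution
\begin{equation}
\label{subst}
h_i = \sum_{j \,:\, i_j = i} x_j X^{\xi_j},
\end{equation}
the coefficient of $x_1 \cdots x_d$ in a term is a positive integer, which
depends only on the term, times
\begin{equation}
\label{chain}
X^{\gamma + \xi(I)} \sum \ \prod_{a=1}^s \big[\, \xi(J_a) \leq \theta_a \,\big].
\end{equation}
The brackets are $1$ or $0$, and the sum is over the chains
$I = J_1 \supsetneq \dots \supsetneq J_{s+1} = \emptyset$ such that
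$\omega_a = \prod_{j \in J_a \setminus J_{a+1}} h_{i_j}$ for all $a$.

\begin{lemma}
\label{lem_indep}
Let $U \neq 0$ be a combination of terms with real parameters, level $\theta$
and order at most $D$. Then the monomial $x_1 \cdots x_d X^\theta$ occurs in
$U$ under some substitution \eqref{subst} with $d \leq D$. If the parameters
are rational then the $\xi_j$ can be taken rational. \wqes
\end{lemma}

The cones in \eqref{chain} are those which Derksen and Fink \cite{DF} use to
study valuations of polymatroids, and Lemma \ref{lem_indep} is a form of their
known linear independence. The reduction of products to nested terms in the
next lemma is the classical one for Baxter algebras \cite{Cartier}.

For that lemma, fix the scheme of a cell, possibly with one step appended, and
a seed $u$ over $\K$. Let $G \subset \R$ be the group generated by $1$, the
exponents in $u$ and in the constants, and the finite prescribed degrees. Let
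$\delta$ be a symbol, and consider the perturbed seed
\begin{equation}
\label{pert}
u_0 + (P_{1-\delta} - P_0) h_0, \qquad u_i + (P_1 - P_0) h_i \quad (i \geq 1),
\end{equation}
and the term $Z := X^{-1} P_{1-\delta}(h_0)$. Given $\eta \in (0,1)$ and a
neighborhood $\mathcal{V}$ of the inclusion in $\mathrm{Hom}(G,\R)$, we call an
additive map $\phi : G \oplus \Z\delta \to \R$ {\it $D$-admissible} if
$\phi|_G \in \mathcal{V}$, $\phi(1) = 1$ and
$0 \leq \phi(\delta) \leq \eta/(D+1)$.

\begin{lemma}
\label{lem_expand}
There are $\eta$, $\mathcal{V}$ and a finite set $\Lambda \subset G$, with
$\phi(\ell') - \phi(\ell) > \eta$ for $\phi \in \mathcal{V}$ and $\ell < \ell'$
in $\Lambda$, such that the following holds. For all carries for which the
evaluation at $u$ is defined, and all $D$, each step $f$ has an expansion
\begin{equation}
\label{expand}
f = \sum_{\ell \in \Lambda} \sum_{j=0}^D Z^j U_{\ell j},
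\end{equation}
where $U_{\ell j}$ is a combination of terms with parameters in
$G \oplus \Z\delta$, level $\ell$ and order at most $D - j$. This means that,
after we apply any $D$-admissible $\phi$ to the scheme and to all exponents and
parameters, the evaluation at \eqref{pert} is defined and given by
\eqref{expand} whenever the coefficients of the $h_i$ lie in an ideal $\mm$
with $\mm^{D+1} = 0$. If $f$ does not depend on $Y$ then only $j = 0$ occurs.
\wqes
\end{lemma}

{\bf Proof of Theorem \ref{thm_lower}.}
If no $B$ works for some $n,k,w,T$, then there are correct algorithms with
$\lambda/p \to 0$, at most $T$ steps and at most $M < c\, nk \log_2 w$ long
steps. By stopping them when necessary we can assume that these bounds hold on
all inputs. We apply Lemma \ref{lem_int} and pass to the ultraproduct.

We build longer and longer stable cells. Observe that a constant, a product, or
a sum whose degree in a given member is the larger of the degrees of its
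operands, can be appended with the sign and degree that it has in this member,
and stability is preserved. Starting from the member $A_{ij} = 3X/2$, $Y = 0$,
we get in this way a stable cell in which $A_{ij}$, $A_{ij} - X$ and
$2X - A_{ij}$ are positive and have degree $1$. By Lemma \ref{lem_ext} we can
append steps which compute $\Pi = \sum_i \prod_j A_{ij}$, rough quotients $q_l$
of $\Pi$ by $X^{k-l}$, and
\[
C_l = q_l - X q_{l-1} \qquad (1 \leq l \leq w, \ q_0 = 0),
\]
because none of them depends on $Y$. We call these steps the preamble. The
$C_l$ are hyperintegers of degree at most $1$, and so each member defines an
input in $\F$:
\[
a_{ij} = A_{ij}/X, \qquad b = 1/X, \qquad c_l = C_l \ \ (l < w),
\qquad c_w = C_w + Y.
\]
For this input $\deg \overline{S} = 0$, and
\begin{equation}
\label{signY}
X^w S = (\Pi / X^{k-w} - q_w) - Y,
\qquad \text{with} \qquad \deg\,(\Pi/X^{k-w} - q_w) \leq 0.
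\end{equation}

The next step is $C_w + Y$. All later steps will be built from constants and
the integer inputs $A_{ij}, C_1,\dots,C_{w-1}, C_w + Y$, and will have degree
at most $20$. Only $O(M)$ of them will be products of two nonconstant steps or
quotients by a nonconstant step. We claim that, if $c$ is small, then none of
the steps after the preamble leaks.

Suppose that one does. In the generic evaluation of the $\phi$-image, let
$\pi_j$ be the coefficient of $X^{k-j/m}$ in $\Pi$, and let $z_l$ be the carry
of $q_l$, with $z_0 = 0$. Since $\phi(1) = 1$,
\begin{equation}
\label{words}
C_l = \sum_{j=0}^{m-1} \pi_{(l-1)m+j} \, X^{1-j/m} - z_{l-1} X + z_l.
\end{equation}
By (i) and (F2), a program with $O(Mm)$ nonscalar operations computes $F$ and
$F'$ from the coefficients of the integer inputs, because truncations, sums,
and products and quotients by constants are affine maps on coefficients. The
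variable $y_0$ enters only through the coefficient of $X$ in $C_w + Y$.
Differentiating the program with respect to this input yields
$\partial F'/\partial y_0$ and at most triples its cost. On $W$, one more
division gives $y_t$, by \eqref{newton}. Subtracting $y_t$ from the coefficient
of $X^{1-t/m}$ in $C_w + Y$ we obtain $\pi_r$, for $r = (w-1)m + t$.

The coefficients of the $A_{ij}$, together with those of
$X^{1/m},\dots,X^{1-t/m}$ in $C_w + Y$, are coordinates on $W$. Fix the latter,
and the leading coefficients of the $A_{ij}$, at nonzero values in $\K$ for
which no divisor in the program vanishes identically. By \eqref{words}, we are
left with a program as in Lemma \ref{lem_next}, with $s = X^{-1/m}$,
$d = m - 1 \geq m/2$ and $L \leq O(Mm) + 1$. The hypotheses on $k$ and $w$ give
\[
r/d - 1 \geq w - 2 \geq \sqrt{w} \geq 2, \qquad kd - 2r \geq km/4,
\qquad r \log_2 k \leq km/8,
\]
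and \eqref{next} yields $3L \geq nkm \log_2(w) / 16$. This is false for a small
absolute constant $c$, and the claim is proved. By Lemma \ref{lem_ext}, each
of our steps can then be appended with stability preserved.

Next we show how to {\it pin} a short quotient. Let $f$ and $g > 0$ be steps
with $v_f \leq v_g$, and let $\nu = \lfloor f/g \rfloor$ in some member, so
that $\nu \in \K$. In this member $f - (\nu-1) g$ and $(\nu+2) g - f$ are
positive and have degree $v_g$, and by the observation above we can append them
with these data. We then append $f - \nu g$ and $f - (\nu+1) g$ by Lemma
\ref{lem_ext}. In the resulting stable cell $\lfloor f/g \rfloor$ is the same
for all members, and it differs from $\nu$ by at most $1$.

We now follow the integer algorithm, keeping a stable cell whose members all
lead it along the same path and whose scheme contains all integers that it has
produced. Constants, sums and products are appended as they are. For
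$\lfloor f/g \rfloor$ we append a rough quotient $q$ and $f - qg$, which has
degree at most $v_g$, we pin $\lfloor (f - qg)/g \rfloor$, and we add this
constant to $q$. To fix the head of a nonzero input or result $f$, let $\beta$
be its bit length in some member, and pin $\lfloor |f|/g \rfloor$ for the
constant $g = 2^{\max\{0,\beta-\lambda-2\}}$, which has the degree of $f$.
Either $g = 1$ or the pinned value is at least $2^\lambda$, and in both cases
it determines the head. These steps are of the kind announced before the claim.

After finitely many steps we have a stable cell on which the answer is
constant. Take a member and apply Lemma \ref{lem_move} with $d = 1$,
$\xi_1 = 1$, $i_1 = 0$ and $1 - \varepsilon > \max\{0, \deg Y\}$. We get two
members, with $Y$ replaced by $Y \pm \Delta X^{1-\varepsilon}$. By
\eqref{signY}, their sums have opposite signs and degree
$1 - \varepsilon - w > -2w$, so that both satisfy \eqref{promise}. This
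contradicts the correctness of the algorithm, which holds by (F1). \wqed

{\bf Proof of Lemma \ref{lem_int}.}
We keep each finite number as $f 2^e$, where $|f| \leq 2^p$ is an integer and
$e$ is determined by the heads seen so far. Special values need no storage. In
a sum or an $\mathrm{fma}$ the summands are $f_1 2^{e_1}$ and $f_2 2^{e_2}$,
with $|f_i| \leq 2^{2p}$. If both are nonzero and $e_2 < e_1 - 4p$, we raise
$e_2$ to $e_1 - 4p$. The rounded result does not change, because the second
summand stays below $2^{e_1-p-1}$ in absolute value and the nearby breakpoints
of the rounding are multiples of this number. Comparisons are handled as
subtractions.

Each operation thus amounts to rounding a number $(f/g) 2^e$, with
$|f| \leq 2^{6p+1}$ and $0 < g \leq 2^p$, where $g = 1$ except in divisions.
The bit lengths of $f$ and $g$ and one shifted subtraction give its exponent,
and hence the spacing $2^{e'}$ of the grid to which it must be rounded. If it
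overflows, or is less than $2^{e'-1}$ in absolute value, then the result is
known, and is a special value or a sum of two constants. Otherwise we multiply
$f$ or $g$ by $2^{|e-e'|}$ and round $f/g$ to an integer. The result is
$q = \lfloor f/g \rfloor$ or $q + 1$, according to the mode, the signs of $f$,
$f - qg$ and $2(f - qg) - g$, and the parity of $q$. If the original step is
not long then $g$ can be loaded as a constant, and no long step is used. \wqed

{\bf Proof of Lemma \ref{lem_move}.}
Let $G'$ be the $\Q$-span of the $\xi_j$, the exponents in $u$ and in the
constants, and the finite prescribed degrees. Take $\varepsilon \notin G'$
smaller than all $\xi_j$, and evaluate over $\K[x]$. By induction, the
evaluation is defined and monomials of degree $j$ in $x$ occur only with
exponents in $G' - j\varepsilon$. Indeed, this property implies that the
coefficient of $X^{v_f}$ in $f$ does not involve $x$, so that it is the same as
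in the given member, and sums, products and long division preserve it. The
evaluation is a homomorphic image of a generic one, and by stability $f$ has no
exponent above $v_f$. Therefore the leading monomials do not change.

Let $\Delta$ be a common denominator of the finitely many elements of $\K$ in
the evaluation. For $x \in \Delta\Z^d$ each value changes by a sum of
hyperintegers times powers $X^\gamma$ with $\gamma \geq 0$, and so it remains a
hyperinteger. By \eqref{quot}, the values of the quotient steps are rough
quotients. \wqed

{\bf Proof of Lemma \ref{lem_ext}.}
Let $\mathcal{M}$ be the set of runs of the longer scheme which extend members
of the cell. It is not empty, because the floor is a rough quotient. Take a run
in $\mathcal{M}$, with seed $u$ and carries $z$, and apply Lemma
\ref{lem_expand}. Let $\theta$ be the largest $\ell$ for which some
$U_{\ell j}$ in \eqref{expand} is not zero for some $D$, with
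$\theta = -\infty$ if there is none. If $\theta$ is finite, let $\mu$ be the
least $j$ for which $U_{\theta j} \neq 0$ for some $D$, say for $D = D_0$. We
make two observations, which apply to the earlier steps too.

(a) If $\phi(\delta) = 0$ then admissibility does not depend on $D$, and the
expansions give the whole Taylor series of the generic evaluation of the
$\phi$-image. Thus in this evaluation $\deg f \leq \phi(\theta)$, and $f = 0$
if $\theta = -\infty$.

(b) Suppose that $\phi$ is $D_0$-admissible, that $\phi(\delta) > 0$, and that
$\phi$ keeps the terms of $U_{\theta\mu}$ distinct. Let $y$ be the coefficient
of $X^{1-\phi(\delta)}$ in $h_0$. Modulo $\mm^{D_0+1}$, the coefficient of
$X^{\phi(\theta - \mu\delta)}$ in $f$ is $y^\mu$ times the coefficient of
$X^{\phi(\theta)}$ in $U_{\theta\mu}$, because all other parts of
\eqref{expand} have smaller degree. By Lemma \ref{lem_indep}, for generic $h$
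with suitable exponents this is a nonzero polynomial, of degree at most $D_0$.

Let $\phi_0$ be the inclusion on $G$, with $\phi_0(\delta)$ small, positive and
outside the $\Q$-span of $G$. This map is injective, and (b) applies to it.
Using (a), and letting $\phi_0(\delta) \to 0$ in (b), we find that
$\theta_f(z) = \theta \in \Lambda \cup \{-\infty\}$. For a fixed $u$ the set
$\Lambda$ does not depend on $z$, and the carries for which the evaluation at
$u$ is defined form a Zariski open set. Since the Zariski topology is
Noetherian, finitely many of these open sets cover the carries of all runs in
$\mathcal{M}$. Hence $\theta_f$ takes finitely many values on $\mathcal{M}$,
and we can assume that our run maximizes it. If $\theta = -\infty$ then $f = 0$
on $\mathcal{M}$ and we are done. Two cases remain.

{\it Case $\mu = 0$.} This is always the case when $f$ does not depend on $Y$.
It suffices to find a run in $\mathcal{M}$ with $\deg f \geq \theta$. In fact,
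by maximality it then has $\deg f = \theta$, and prescribing its sign and the
degree $\theta$ gives a stable cell.

By (b) for $\phi_0$ and Lemma \ref{lem_indep}, the monomial
$x_1 \cdots x_d X^\theta$ occurs in $f$ under some substitution \eqref{subst}.
As $f$ depends on $h$ only through \eqref{pert}, all $\xi_j$ are in $(0,1]$,
and $\xi_j < 1$ when $i_j = 0$. Lowering all $\xi_j$ by a small $\varepsilon$
changes no bracket in \eqref{chain}, and so
$x_1 \cdots x_d X^{\theta - d\varepsilon}$ occurs after this change. A nonzero
polynomial does not vanish on $\Delta\Z^d$. Thus, for arbitrarily small
$\varepsilon$, Lemma \ref{lem_move} gives runs in $\mathcal{M}$ with
$\deg f \geq \theta - d\varepsilon$.

For real $\sigma > 0$, consider hyperrationals $\zeta_1,\dots,\zeta_d$ and
hyperinteger values for the steps such that:
\begin{itemize}
\item The numerators and denominators of the $\zeta_j$ are at most
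$2^{\sigma p}$ in absolute value, and adding each $\zeta_j X^{\xi_j}$ to
$u_{i_j}$ gives hyperintegers.
\item With these inputs the values obey the scheme, except that each quotient
step is only required to be within $2^{\sigma p}$ of the exact ratio.
\item Each earlier step differs from its value $g$ in our run by at most
$|g|/2$, and $|f| \geq 2^{(\theta/2 - \sigma)p}$.
\end{itemize}
These conditions define an internal set. It is not empty, as we see by taking
$\zeta_j = x_j X^{-\varepsilon}$ with $\varepsilon$ small. By (F1), one choice
satisfies them for all $\sigma$. For this choice the $\zeta_j$ are in $\K$, the
quotient steps are rough quotients, the earlier steps have the prescribed signs
and degrees, and $\deg f \geq \theta$. This is the run that we wanted.

{\it Case $\mu > 0$.} We show that $f$ leaks. Take a $D_0$-admissible $\phi$
with rational values, so close to $\phi_0$ that (b) applies to it. With
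$\phi_0(\delta)$ small, we can also assume that $\phi$ keeps the exponents of
$u$ in $(0,1]$, those of $u_0$ below $1 - \phi(\delta)$ and those of the
constants nonnegative, and moves the elements of $\Lambda$ by less than $1$.
Let $m$ be a common denominator of the values of $\phi$ and of the rational
exponents provided by Lemma \ref{lem_indep}, and write $\phi(\delta) = t/m$.
The evaluation is defined at the image of $u$, which lies in $W$, and (i)
follows from (a) and the stability of the cell.

Let $F$ and $F'$ be the coefficients of $X^{\phi(\theta) - \mu t/m}$ and
$X^{\phi(\theta) - (\mu-1)t/m}$ in $f$. By (b), $F \neq 0$ on $W$. Now apply
Lemma \ref{lem_expand}, for any $D$, to the map which agrees with $\phi$ on $G$
and sends $\delta$ to $0$. For $h$ generic on the exponents $1/m,\dots,m/m$ we
get, modulo $\mm^{D+1}$,
\[
f = Z^\mu U + V, \qquad Z = h_0/X, \qquad \deg U \leq \phi(\theta),
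\qquad \deg V < \phi(\theta) - \mu t/m.
\]
Since $\partial Z/\partial y_0 = 1$, we have modulo $\mm^D$
\[
\frac{\partial f}{\partial y_0} = \mu Z^{\mu-1} U
+ Z^\mu \frac{\partial U}{\partial y_0} + \frac{\partial V}{\partial y_0}.
\]
On $W$ the leading monomial of $Z$ is $y_t X^{-t/m}$. If $U_0$ is the
coefficient of $X^{\phi(\theta)}$ in $U$, it follows that $F = y_t^\mu U_0$ and
$\partial F'/\partial y_0 = \mu y_t^{\mu-1} U_0$ on $W$, modulo $\mm^D$. The
two sides of the equality in \eqref{newton} therefore have the same Taylor
series, and (ii) holds. \wqed

{\bf Proof of Lemma \ref{lem_next}.}
With indeterminates $\tau_l$ in place of the inputs $\pi_l$, the program
computes a rational function $H(x,\tau)$ such that $H(x,\pi) = \pi_r$. By (F3),
the values $\Phi_{ijl}$ and $\beta_l$ of $\partial H/\partial x_{ijl}$ and
$\partial H/\partial \tau_l$ at $(x,\pi)$ can be computed from the same inputs
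with $3L$ nonscalar operations. Let $\Pi_i = \prod_j \alpha_{ij}$, and let
$\pi_{il}$, for $1 \leq l < r$, be its coefficients. Consider the closure of
the graph of the functions $\pi_{il}$, $\beta_l$ and $\Phi_{ijl}$. Each
$\pi_{il}$ is defined by an equation of degree at most $k$, and each nonscalar
operation by an equation of degree two. By (F4), this variety has degree at
most $k^{nr} 8^L$.

Let $\K' \subset \K(x)$ be the field generated over $\K$ by the $\pi_{il}$ and
the $\beta_l$. The generic fiber of the projection of the graph on these
coordinates is a linear section defined over $\K'$, with coordinate ring
$\K'[x,\Phi] \subset \K(x)$. Its dimension $e$ and its degree $\mathcal{D}$
satisfy
\begin{equation}
\label{fiber}
e = \mathrm{trdeg}_{\K'}\, \K(x) \geq n(kd - 2r)
\qquad \text{and} \qquad \mathcal{D} \leq k^{nr} 8^L.
\end{equation}
In characteristic zero this fiber is geometrically reduced. Hence the values of
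the polynomials of degree at most $\nu$ in $(x,\Phi)$ span a space over $\K'$
of dimension $(\mathcal{D} + o(1))\, \nu^e/e!$.

We now bound this dimension from below. Write $[s^l]$ for the coefficient of
$s^l$. The chain rule gives
\[
\Phi_{ijl} = \Big( [s^r] - \sum_{a=1}^{r-1} \beta_a [s^a] \Big)
\frac{s^l\, \Pi_i}{\alpha_{ij}}.
\]
Give $x_{ijl}$ the weight $l$, so that $[s^a] (1/\alpha_{ij})$ is a homogeneous
polynomial of weight $a$. Regarding the $\beta_a$ and the $\pi_{ia}$ as
scalars, we see that $\Phi_{ijl} = \Psi_{ijl}(x)$ for a polynomial $\Psi_{ijl}$
over $\K'$ whose part of largest weight is
$\Pi_i(0)\, [s^{r-l}] (1/\alpha_{ij})$.

These leading parts vanish together only at the origin, over the algebraic
closure of $\K'$. Indeed, the coefficients of $1/\alpha_{ij}$ satisfy a
recurrence of length $d$. If $d$ consecutive ones vanish then $1/\alpha_{ij}$
is a polynomial, and $\alpha_{ij}$ is constant. By the Nullstellensatz, the
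ideal of the leading parts contains all monomials of weight greater than some
$C$. By induction on the weight, each polynomial of weight at most $\omega$ is
a linear combination of products of $\Psi$'s and one monomial of weight at most
$C$, each product having weight at most $\omega$. Such a product has at most
$\omega/(r-d)$ factors $\Psi$.

A polynomial of degree $\nu$ in $x$ has weight at most $d\nu$, and so it equals
a polynomial of degree at most $C + \nu d/(r-d)$ in $(x,\Phi)$. Since $e$ of
the $x_{ijl}$ are algebraically independent over $\K'$, these polynomials span
a space of dimension at least $\nu^e/e!$. Letting $\nu \to \infty$ we get
$\mathcal{D} \geq (r/d - 1)^e$, and \eqref{next} follows from \eqref{fiber}.
\wqed

{\bf Proof of Theorem \ref{thm_upper}.}
We discard the products with a zero factor, keep signs and exponents apart, and
write the integer significands in base $2^\beta$, for
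$\beta = \lfloor p/3 \rfloor$. Each one has at most four digits. Extracting
digits, propagating carries, shifting, adding and comparing such integers need
only scalings, roundings to integers, sums and comparisons, which are not long.

To multiply two integers with $D$ digits, we evaluate their digit polynomials
at $0,\dots,2D-2$, multiply the values in $2D - 1$ long steps, and interpolate.
Interpolation uses integer constants which depend only on $D$, and exact
divisions by the constant $(2D-2)!$. The intermediate integers are at most
$2^{2\beta}$ times a function of $D$, and for large $p$ there are no rounding
errors.

We multiply the factors of each product along a balanced tree, keeping only the
$4w + 2$ leading digits at each node. A node with $j$ leaves takes
$O(\min\{j,w\})$ long steps, and adding over the nodes gives the stated count.
Each truncation has relative error at most
$2^{-\beta(4w+1)} \leq 2^{-wp-\beta}$. For large $p$ the total error is then
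less than $2^{-wp}\, \overline{S}$, and under \eqref{promise} it does not
affect the sign. If $w \geq k$ then nothing is truncated.

It remains to find the sign of $\sum \pm I_i 2^{e_i}$, with integers
$0 < I_i < 2^{4\beta N}$ and known $e_i$. We sort the $e_i$ and reduce each gap
larger than $\beta(4N+1)$ to this value. The sign does not change, because a
nonzero partial sum above such a gap exceeds in absolute value the sum of
everything below it. We then add the positive and the negative summands
separately, as integers with $O(N^2)$ digits, and compare the results. The
number of steps and the length of the constants are bounded independently of
$p$. \wqed

{\bf Proof of Lemma \ref{lem_indep}.}
Choose a term of $U$, with outer exponent $\gamma$ and order $d$. If $d = 0$
then we take $h = 0$. Otherwise, choose the $i_j$ so that $\prod_j h_{i_j}$ is
the product of its monomials $\omega_a$, and let $\xi$ range over the
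hyperplane $\xi(I) = \theta - \gamma$. Only terms with the same $\gamma$ and
the same product contribute to $x_1 \cdots x_d X^\theta$. By \eqref{chain}, its
coefficient is a linear combination of indicator functions of the nonempty
polyhedra
\[
\{ \xi : \ \xi(I) = \theta - \gamma, \ \ \xi(J) \leq \theta_J
\ \text{for} \ J \in \mathcal{J} \},
\]
indexed by chains $\mathcal{J}$ of nonempty proper subsets of $I$ with
thresholds $\theta_J$. A chain with its thresholds determines the term from
which it came. Therefore each index occurs once, with a nonzero coefficient,
and at least one index occurs.

Take a chain $\mathcal{J}$ of maximal length among those that occur. Let
$\psi(\xi) = \sum_{J \in \mathcal{J}} \kappa_J\, \xi(J)$, with $\kappa_J > 0$
chosen so that the numbers $\sum \kappa_J \theta_J$ are distinct for the
threshold vectors that occur with $\mathcal{J}$. These numbers are the maxima
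of $\psi$ on the corresponding polyhedra. On a polyhedron with another chain
$\mathcal{J}'$ the function $\psi$ is unbounded above. Otherwise, by duality,
$\psi$ would be a multiple of $\xi(I)$ plus a nonnegative combination of the
$\xi(J')$, for $J' \in \mathcal{J}'$. Comparing the upper level sets of its
coefficients would give $\mathcal{J} \subseteq \mathcal{J}'$, against
maximality.

It follows that some set $\{\psi \geq a\}$ meets all polyhedra but one. If the
combination vanished, then (F5), applied before and after intersecting with
this set, would show that the coefficient of this one polyhedron is zero. So
the combination does not vanish. When the parameters are rational its support
is a nonempty Boolean combination of rational half spaces, and it contains a
rational point. \wqed

{\bf Proof of Lemma \ref{lem_expand}.}
We go through the steps, enlarging $\Lambda$ and shrinking $\eta$ and
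$\mathcal{V}$ finitely many times, in a way that does not depend on the carries
or on $D$. We call $Z^j U_{\ell j}$ a block of level $\ell$, and we drop
everything of total order greater than $D$. The seed \eqref{pert} and the
constants are sums of blocks, and sums need no comment.

For products we use the identity
\[
P_\alpha(f)\, P_\beta(g) = P_{\alpha+\beta}
\big( f P_\beta(g) + g P_\alpha(f) - fg \big),
\]
which is bilinear and is immediate for $f = X^a$ and $g = X^{a'}$. By induction
on the number of truncations, it writes the product of two terms as an integer
combination of terms, with the levels and the orders added. This rewriting
commutes with every additive $\phi$. So the product of two blocks is a block,
and their levels add.

For a truncation $P_v$, we include $v$ in $\Lambda$. A block of level
$\ell \leq v$ is not changed. If $\ell > v$, we multiply the block out in terms
of level $\ell - j\delta$, and $\phi(\ell - j\delta) > \phi(v)$ for all
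$D$-admissible $\phi$. Then $P_v$ deletes the terms with $s = 0$ and replaces
$\theta_1$ by $v - \gamma$ in the others. The result is a block with level $v$
and $j = 0$, and it is the same for all such $\phi$.

Finally, consider a quotient of $f$ by $g$, with $v = v_g$. Setting $h = 0$ we
see that the coefficient $\kappa$ of the term $X^v$ in $P_v g$ is not zero,
because the evaluation at $u$ is defined. Thus $P_v g = \kappa X^v (1 - \rho)$,
where $\rho$ is a sum of blocks of negative level and of blocks of level $0$
and positive order. In particular, the leading coefficient of $P_v g$ is a
unit. Since $\rho$ has finitely many possible levels, there are $i_0$ and
$\mathcal{V}$ such that a block of $f X^{-v}$ times $i_0$ or more blocks of
$\rho$ of negative level has negative degree for all admissible $\phi$. Let
\[
E = \kappa^{-1} X^{-v} f \sum_{i < i_0 + D} \rho^i,
\qquad \text{so that} \qquad f - E\, P_v g = f \rho^{\,i_0 + D}.
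\]
A nonzero product contains at most $D$ blocks of $\rho$ of level $0$, and so
the right hand side has degree less than $\phi(v)$. By the uniqueness in
\eqref{quot}, $Q(f, P_v g) = E - P_0 E$. In this difference we can omit the
products with $i_0$ or more blocks of $\rho$ of negative level. The levels of
the other products lie in a finite set which does not depend on $D$ or on the
carries, and we apply the rule for truncations to them. The carry is a term of
level $0$, and the proof is complete. \wqed

\begin{thebibliography}{99}

\bibitem{AFKL}
Afshani, P., Freksen, C.B., Kamma, L., Larsen, K.G., Lower bounds for
multiplication via network coding. arXiv:1902.10935 (2019).

\bibitem{Barvinok}
Barvinok, A., A Course in Convexity. American Mathematical Society (2002).

\bibitem{BS}
Baur, W., Strassen, V., The complexity of partial derivatives.
Theoret. Comput. Sci. 22, 317--330 (1983).

\bibitem{BenOr}
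Ben-Or, M., Lower bounds for algebraic computation trees.
Proc. 15th ACM STOC, 80--86 (1983).

\bibitem{BCS}
B\"urgisser, P., Clausen, M., Shokrollahi, M.A., Algebraic Complexity Theory.
Springer (1997).

\bibitem{Cartier}
Cartier, P., On the structure of free Baxter algebras.
Adv. Math. 9, 253--265 (1972).

\bibitem{Dekker}
Dekker, T.J., A floating-point technique for extending the available precision.
Numer. Math. 18, 224--242 (1971).

\bibitem{DF}
Derksen, H., Fink, A., Valuative invariants for polymatroids.
Adv. Math. 225 (2010), arXiv:0908.2988.

\bibitem{DM}
van den Dries, L., Moschovakis, Y.N., Arithmetic complexity.
ACM Trans. Comput. Logic 10 (2009).

\bibitem{Goldblatt}
Goldblatt, R., Lectures on the Hyperreals. Springer (1998).

\bibitem{GE}
Goodrich, M.T., Eldawy, A., Parallel algorithms for summing floating-point
numbers. arXiv:1605.05436 (2016).

\bibitem{JMW}
Just, B., Meyer auf der Heide, F., Wigderson, A., On computations with integer
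division. RAIRO Inform. Th\'eor. Appl. 23, 101--111 (1989).

\bibitem{Knuth}
Knuth, D.E., The Art of Computer Programming, vol. 2, 3rd ed., Section 4.3.
Addison-Wesley (1997).

\bibitem{MST}
Mansour, Y., Schieber, B., Tiwari, P., A lower bound for integer greatest
common divisor computations. J. ACM 38, 453--471 (1991).

\bibitem{WM}
Mascarenhas, W.F., Computing the exact sign of sums of products with floating
point arithmetic. arXiv:2109.07838 (2021).

\bibitem{Priest}
Priest, D.M., On properties of floating point arithmetics: numerical stability
and the cost of accurate computations. Ph.D. Thesis, University of California,
Berkeley (1992).

\bibitem{Shep}
Shepherdson, J.C., A non-standard model for a free variable fragment of number
theory. Bull. Acad. Polon. Sci. 12, 79--86 (1964).

\bibitem{Shewchuk}
Shewchuk, J., Adaptive precision floating-point arithmetic and fast robust
geometric predicates. Discrete Comput. Geom. 18, 305--363 (1997).

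\bibitem{Strassen}
Strassen, V., Die Berechnungskomplexit\"at von elementarsymmetrischen
Funktionen und von Interpolationskoeffizienten. Numer. Math. 20, 238--251 (1973).

\end{thebibliography}
\end{document}
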